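# THE COST OF ORDER: WHICH SEQUENCES ARE INDICES OF A PROBLEM?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The mth index of a problem is the least number of linear functionals per step that a one-point iteration needs to have order m. We determine all sequences that occur as indices of smooth problems, that is, of C^∞ operators with surjective derivative from an open subset of a real Banach space to ℝ^N. For N = 1 they are the nondecreasing sequences of positive integers a_m for which a_m/m is nonincreasing.

It follows that if the first index is finite, the mth index is eventually a polynomial in m of degree d ≤ N. If d = 0, finitely many functionals give infinite order. Otherwise the maximal order with n functionals is (d! n/μ)^{1/d} + O(1) for a positive integer μ.

The degree also limits the use of memory. For analytic problems with constant index, connected solution set and d ≥ 2, memory never raises the worst-case order of the basic information. In contrast, for every N we give such a problem with d = 1 for which one old point raises every order m ≥ 2, wherever that point lies.

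# CHAPTER I. THE mTH INDEX

## 1. INTRODUCTION

Traub and Woźniakowski [78], cited below as Part B, attach to a problem S the numbers index(S,m). They measure the information needed for a one-point iteration of order m, and they determine the maximal order p(n,S) attainable with n functionals.

Part B computes these numbers for two problems. For N nonlinear equations,

$$\operatorname{index}(S,m)=N\binom{N+m-1}{N}.$$

For N linear equations the value is N(N+1) for all m ≥ 2. For a general problem, Part B observes that the sequence is nondecreasing. One might expect little more to be true, since in the general information model the complexity can be an essentially arbitrary monotone function of the error (Traub and Woźniakowski [77], Theorem 9.2).

We show that the iterative model is much more rigid. We consider four questions.

1. Does a finite index make every order attainable? See Section 3.
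2. Which sequences index(S,1), index(S,2), … occur? See Section 4.
3. How can p(n,S) grow with n? See Section 5.
4. Memory raises the order for one equation but not for general systems. Is the number of unknowns the reason? See Section 6.

The main results are as follows. They concern the smooth problems of Definition 2.1.

**Section 3.** We express index(S,m) through the first m derivatives of S (Theorem 3.1). The lower bound requires no regularity of the information. If the first index is finite, all are finite (Lemma 3.1).

**Section 4.** We give a necessary and sufficient condition for a sequence to be a sequence of indices (Theorem 4.1). We do the same for the analytic problems of Definition 4.2, which give fewer sequences (Theorem 4.2).

**Section 5.** A finite mth index is eventually a polynomial in m (Theorem 5.1). We call its degree d the degree of the problem. Growth like m log m or m^{3/2} is impossible, even for operators patched together from infinitely many pieces.

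**Section 6.** For an analytic problem with d ≥ 2, memory does not raise the order of the basic information (Theorem 6.1). For d ≤ 1 it improves the error exponents at generic solutions, for large m and outside exceptional directions (Theorem 6.2). For a moment problem in N unknowns it raises the order with no restriction on direction (Theorem 6.3).

The closest earlier results concern equations. Traub [64] showed that order m for a scalar equation needs m−1 derivatives. Traub and Woźniakowski [76] treated arbitrary linear information for operator equations. Woźniakowski [74] proved that memory does not raise the order of standard information when N ≥ 2. Theorem 6.1 extends this from finite systems of equations to all analytic problems of degree at least two. Theorem 6.3 shows that the hypothesis d ≥ 2 cannot be replaced by N ≥ 2.

The algebraic tools are borrowed. Lemma 3.2 adapts Cartan's prolongation property of osculating spaces; see Griffiths and Harris [79] and De Poi, Di Gennaro and Ilardi [12], Theorem 1.12. Counting independent derivatives by a polynomial is familiar from Kolchin [64]. We use the theorem of Macaulay [27] as extended to modules by Hulett [95]. The well-ordering argument in Section 4 follows an idea of Sit [75]; see also Aschenbrenner and Pong [04].

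## 2. SMOOTH PROBLEMS AND ORDER OF INFORMATION

**Definition 2.1**

Let 𝔉₀ be a nonempty open subset of a real Banach space 𝔉₁. A C^∞ operator S: 𝔉₀ → ℝ^N is a *smooth problem of dimension N* if S′(f) is onto for every f. ∎

The set X = S(𝔉₀) is open. A *section* is a smooth map σ from an open subset of X to 𝔉₀ with S(σ(x)) = x. If S′(f) is invertible on an N-dimensional subspace V, inverting S on f + V gives a section through f.

An *information operator with n functionals* is 𝔑(f,x) = [ℓ₁(x)f, …, ℓ_n(x)f] for x ∈ X. The linear functionals ℓ_j(x) may depend on x in any way.

**Definition 2.2**

Call q ≥ 1 *admissible* for 𝔑 if for every f ∈ 𝔉₀, with α = S(f), there are positive C, δ, Γ such that

$$|S(f+h)-S(f)|\le C|x-\alpha|^q \tag{2.1}$$

whenever |x−α| ≤ Γ, ‖h‖ ≤ δ and 𝔑(h,x) = 0. The *order* p(𝔑,S) is the supremum of the admissible q, or zero if there are none.

Let p(n,S) be the supremum of the orders of operators with n functionals. For an integer m ≥ 1, let index(S,m) be the least number of functionals in an operator of order at least m, or ∞ if there is no such operator. ∎

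Part B uses perturbations h that depend regularly on x. Appendix A shows that the two definitions of the index agree under the regularity assumption made there.

**Definition 2.3**

Let E_m(x) be the linear span of the functionals

$$h\mapsto S_i^{(j)}(f)(k_1,\dots,k_{j-1},h),$$

where S(f) = x, 1 ≤ i ≤ N, 1 ≤ j ≤ m and k₁, …, k_{j−1} ∈ 𝔉₁. Put E₀(x) = 0. We write h ⊥ E if every functional in E vanishes at h. ∎

Since S′(f) is onto, dim E₁(x) ≥ N.

**Lemma 2.1**

Suppose S(f) = x, h ⊥ E₁(x), and the segment from f to f+h lies in 𝔉₀. Then S = x on this segment.

**Proof**

The set S⁻¹(x) is a closed submanifold of 𝔉₀, and the constant vector field h is tangent to it everywhere. The integral curve starting at f therefore stays in it. ∎

Conversely, if S is constant in the direction h near every point of S⁻¹(x), then h ⊥ E₁(x). Thus the set G(x) in Section 6 of Part B is the annihilator of E₁(x). The number index(S) defined there is sup_x dim E₁(x).

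**Lemma 2.2**

E_m(x) is spanned by the functionals ∂^β(S_i′∘σ)(x), where |β| < m and σ is a section near x. In particular, dim E_m(x) is lower semicontinuous.

**Proof**

These functionals lie in E_m(x) by the chain rule.

Conversely, let S(f) = x and S′(f)k ≠ 0. Choose the subspace V above to contain k. Its section satisfies f + tk = σ(S(f+tk)) for small t. Differentiating

$$S_i'(f+tk)=(S_i'\circ\sigma)(S(f+tk))$$

j−1 times at t = 0 puts S_i^{(j)}(f)(k, …, k, ·) in the stated span. Polynomial interpolation along a line removes the restriction S′(f)k ≠ 0. Polarization then gives arbitrary k₁, …, k_{j−1}.

Finally, continuous functions of x that are independent at one point remain independent nearby. ∎

## 3. A FORMULA FOR THE mTH INDEX

**Theorem 3.1**

Let S be a smooth problem and let 𝔑 have n functionals.

(i) If the span of these functionals contains E_m(x) for every x, then q = m is admissible.

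(ii) If p(𝔑,S) > m−1, then n ≥ dim E_m(x) for every x.

Consequently, with sup ∅ = 0,

$$\operatorname{index}(S,m)=\sup_{x\in X}\dim E_m(x),\qquad p(n,S)=\sup\{m:\operatorname{index}(S,m)\le n\}. \tag{3.1}$$

**Proof**

(i) Fix f and a section σ through f. Choose δ so that the ball of radius 3δ about f lies in 𝔉₀ and S^{(m)} is bounded on it. For x near α = S(f), the element g = σ(x) satisfies ‖g−f‖ ≤ C|x−α| ≤ δ.

Let h ⊥ E_m(x) and ‖h‖ ≤ δ. By Lemma 2.1, S(g+th) = x for 0 ≤ t ≤ 1. Definition 2.3 then gives

$$\frac{d}{dt}S^{(j)}(g+th)=0,\qquad 0\le j<m.$$

So S has the same derivatives of order less than m at g and at g+h. Expand S(f) about g and S(f+h) about g+h. The Taylor polynomials cancel, and both remainders are O(‖f−g‖^m) uniformly in h.

(ii) Let q > m−1 be admissible, and suppose dim E_m ≥ s at some point. By Lemma 2.2 there are s functionals

$$\partial^{\beta_j}(S'_{i_j}\circ\sigma_j)(x),\qquad |\beta_j|<m, \tag{3.2}$$

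which are independent for all x in a closed ball.

For each α in this ball there is an integer ν such that (2.1) holds for σ₁(α), …, σ_s(α) with C = ν and δ = Γ = 1/ν. By Baire's theorem, one ν serves for a set of α that is dense in a smaller open ball B.

Fix x ∈ B and h with 𝔑(h,x) = 0. By continuity in α,

$$|S(\sigma_j(\alpha)+th)-\alpha|\le \nu|\alpha-x|^q$$

for all α near x and all small t. Hence the α-derivatives of S(σ_j(α)+th) − α of order less than m vanish at α = x. Differentiating at t = 0 shows that the functionals (3.2) vanish at h. Thus ker 𝔑(·,x) has codimension at least s, and n ≥ s. ∎

In particular, index(S,1) = index(S). We call an operator whose functionals span E_m(x) at each x the *mth basic information*.

Suppose dim E₁ equals a finite constant n near a point. A *frame* is a basis L = (L₁, …, L_n) of E₁(x) that depends smoothly on x there. We can always take L_j = S′_{i_j}∘σ_j for suitable sections. Every S_i′∘σ is a combination of the L_j with smooth coefficients, so for any frame

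$$E_m(x)=\operatorname{span}\{\partial^\beta L_j(x): |\beta|<m,\ 1\le j\le n\}. \tag{3.3}$$

Call x *generic* if, for each m, dim E_m is constant in some neighborhood of x.

**Lemma 3.1**

If index(S) is finite, then

$$\operatorname{index}(S,m)\le \operatorname{index}(S)\binom{N+m-1}{N}.$$

Generic points are dense. For each m, some generic x has dim E_m(x) = index(S,m).

**Proof**

A bounded, integer-valued, lower semicontinuous function attains its maximum over any nonempty open set on an open subset. It is therefore locally constant on an open dense set.

Apply this to dim E₁. By (3.3), dim E_m obeys the stated bound on a dense set, and by semicontinuity it obeys it everywhere. Now apply the same remark to each dim E_m and use Baire's theorem. The set where dim E_m is maximal is open, so it contains a generic point. ∎

Let P = ℝ[ξ₁, …, ξ_N]. Give the free module Pⁿ a basis e₁, …, e_n of degree zero.

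**Lemma 3.2**

Let index(S) be finite, let x be generic, and put M_k = E_{k+1}(x)/E_k(x). Map ξ^β e_j to the class of ∂^βL_j(x) in M_{|β|}. The kernel of the resulting linear map from Pⁿ onto M = ⊕M_k is a graded submodule. Thus M is a graded P-module generated in degree zero.

**Proof**

Suppose ∑c_{jβ}ξ^βe_j has degree k and lies in the kernel. Then the c_{jβ} are the coefficients of order k in a linear relation among the ∂^βL_j(x), |β| ≤ k.

This family has constant rank near x, so the relation extends to a neighborhood with smooth coefficients. Differentiate it with respect to x_l. This gives ∑c_{jβ}∂_l∂^βL_j(x) ∈ E_{k+1}(x). Hence the kernel is closed under multiplication by ξ_l. ∎

# CHAPTER II. CLASSIFICATION

## 4. WHICH SEQUENCES OCCUR?

Consider pairs (i,β), where i ≥ 1 and β is a multi-index of length N. Think of (i,β) as the derivative ∂^β of an ith function. Its *degree* is |β|. The lexicographic order compares i first, then β₁, and so on.

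Define a second order ≺ by placing (1,0), …, (N,0) first and listing all other pairs lexicographically after them. This is a well-ordering.

Let D_m be the set of pairs of degree less than m. Under ≺ it is an ordinary infinite list. Let **u_m(a)** be its (a+1)st entry. It is the first derivative left out when we can afford only a of them.

**Definition 4.1**

A set O of pairs is a *staircase* if

(a) its pairs of degree zero are (1,0), …, (n,0), where N ≤ n < ∞, and

(b) (i,β) ∈ O and γ ≤ β coordinatewise imply (i,γ) ∈ O.

Put b_m(O) = #(O ∩ D_m). ∎

We use the following published result.

**Theorem (Macaulay [27], Hulett [95])**

Every graded submodule of Pⁿ has the same dimension in each degree as a submodule that is spanned, in each degree, by the lexicographically largest monomials ξ^βe_i. ∎

Here ξ^βe_i is identified with (i,β). This reverses the usual numbering of the e_i.

**Theorem 4.1**

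For a sequence of positive integers a₁, a₂, … the following are equivalent.

(i) There is a smooth problem S of dimension N with index(S,m) = a_m for all m.

(ii) N ≤ a₁ ≤ a₂ ≤ ⋯ and u₁(a₁) ⪰ u₂(a₂) ⪰ ⋯.

(iii) There are finitely many staircases O¹, …, O^K with a_m = max_k b_m(O^k) for all m.

In (i) the domain 𝔉₀ can be taken convex.

**Proof**

*(i) implies (ii).* The inequalities between the a_m follow from (3.1).

Fix m and choose a generic x with dim E_{m+1}(x) = a_{m+1}. Apply the Macaulay–Hulett theorem to the kernel in Lemma 3.2. The monomials outside the lexicographic submodule form a staircase O, since dim E₁(x) ≥ N. In degree k it consists of the lexicographically smallest dim M_k pairs. Hence

$$b_{m+1}(O)=a_{m+1},\qquad b_m(O)=\dim E_m(x)\le a_m.$$

We claim that the first a_{m+1} entries of D_{m+1} include all pairs of degree m in O. Assume there are such pairs and let z be the last. Take w ∈ D_{m+1} with w ⪯ z.

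If w is one of the first N pairs, then w ∈ O. Otherwise raise the last coordinate of w until its degree is m. The new pair either equals z or is smaller than z in an earlier coordinate. So it belongs to O, and by (b) so does w. Thus at most a_{m+1} entries of D_{m+1} are ⪯ z, which proves the claim.

It follows that at most b_m(O) ≤ a_m of the first a_{m+1} entries lie in D_m. So u_m(a_m) is not among them. This means u_m(a_m) ⪰ u_{m+1}(a_{m+1}).

*(ii) implies (iii).* A nonincreasing sequence in a well-ordered set is eventually constant. Let u_m(a_m) = u for m ≥ K. Put

$$O^k=\{w\in D_k: w\prec u_k(a_k)\}\quad(k<K),\qquad O^K=\{w:w\prec u\}.$$

These are staircases, because a_k ≥ N and lowering β moves a pair earlier.

Let k < K. For m ≥ k we have b_m(O^k) = a_k ≤ a_m, with equality at m = k. For m < k we have b_m(O^k) ≤ a_m, because u_k(a_k) ⪯ u_m(a_m). In the same way b_m(O^K) ≤ a_m, with equality for m ≥ K.

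*(iii) implies (i).* Let O^k have n_k pairs of degree zero. Let V_k be the Banach space of ℝ^{n_k}-valued power series

$$g(y)=\sum g_{i\beta}\,y^\beta e_i,\qquad \|g\|=\sum|g_{i\beta}|<\infty,$$

where the sum runs over O^k with the first N pairs removed. Evaluation is analytic in (g,y) for |y| < 1. Write ḡ for the first N components of g. Then ḡ(0) = 0.

Choose disjoint closed balls B_k ⊂ ℝ^N of radius 1/2, with centers y_k. Choose smooth functions 0 ≤ χ_k ≤ 1 supported in B_k and equal to 1 near y_k. Put ψ_k(x) = χ_k(x)(x−y_k). For f = (c,g¹, …, g^K) in 𝔉₁ = ℝ^N × V₁ × ⋯ × V_K define

$$\Phi(f,x)=c+\sum_{k=1}^K\Big[\bar g^k(\psi_k(x))+\chi_k(x)\sum_{i>N}g^k_i(\psi_k(x))^2\,e_1\Big]. \tag{4.1}$$

Let 𝔉₀ be the convex set on which all ‖g^k‖ < ε. For small ε, Φ(f,·) is a contraction of ℝ^N with constant 1/2. Let S(f) be its fixed point. Then S is smooth, and

$$S'(f)=(I-\partial_x\Phi)^{-1}\partial_f\Phi$$

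is onto because ∂_cΦ = I.

Every point has a neighborhood on which all terms of the sum vanish except possibly one, say the kth. Define

$$L_i(y)f=c_i+g_i^k(y)\quad(i\le N),\qquad L_i(y)f=g_i^k(y)\quad(N<i\le n_k).$$

On that neighborhood Φ is a smooth function of x and of the numbers L_i(ψ_k(x))f. So every S_j′∘σ is a combination of the L_i∘ψ_k with smooth coefficients. By Lemma 2.2 and the chain rule,

$$E_m(x)\subset\operatorname{span}\{(\partial^\beta L_i)(\psi_k(x)):|\beta|<m\}.$$

By (b), ∂^βL_i vanishes identically unless (i,β) ∈ O^k. Hence dim E_m(x) ≤ b_m(O^k).

For x near y_k, consider the section on which c = x and all series are zero. There S_i′ = L_i(x−y_k) for i ≤ N. For i > N and small η ≠ 0, consider the section on which g^k = ηe_i, c = x − η²e₁, and the other series are zero. There S₁′ = (L₁+2ηL_i)(x−y_k).

Thus E_m(y_k) contains every ∂^βL_i(0) with |β| < m. For (i,β) ∈ O^k these are nonzero multiples of distinct coordinates of f. So dim E_m(y_k) = b_m(O^k), and (3.1) completes the proof. ∎

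**Corollary 4.1**

A sequence of positive integers is the index sequence of a smooth problem of dimension one iff a_m is nondecreasing and a_m/m is nonincreasing.

**Proof**

Write a_m = qm + ρ with 0 ≤ ρ < m. Then u_m(a_m) = (q+1,ρ), which has q(m+1) + ρ predecessors in D_{m+1}. So the second condition in (ii) reads a_{m+1} ≤ a_m + ⌊a_m/m⌋. ∎

**Example 4.1**

One index bounds all later ones. Let N = 2. If a₂ = 3, then u₂(a₂) = (1,(1,0)), and so a_m ≤ m+1 for all m ≥ 2. If a₂ = 4, then u₂(a₂) = (2,(0,1)), and so a_m ≤ 1 + m(m+1)/2. Both bounds are attained. ∎

**Definition 4.2**

A smooth problem is an *analytic problem* if S is real analytic, X is connected, and dim E₁(x) is finite and constant. ∎

Section 6 of Part B makes the same constancy assumption.

**Theorem 4.2**

A sequence is the index sequence of an analytic problem of dimension N iff it equals b_m(O) for a single staircase O. For such a problem, dim E_m(x) = index(S,m) at every generic x.

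**Proof**

Cover X by balls carrying analytic frames. By (3.3), the maximum of dim E_m over such a ball is attained on an open dense subset of it. Overlapping balls therefore have the same maximum. As X is connected, all these maxima equal index(S,m). At a generic point dim E_m is locally constant, so it equals index(S,m). The staircase obtained at that point in the preceding proof then works for all m.

Conversely, use (4.1) with K = 1, χ₁ ≡ 1 and ψ₁(x) = x. Restrict f to a ball about zero so small that Φ(f,·) is a contraction of the ball |x| ≤ 1/2 into its interior. Then S is analytic and X is connected. The preceding computation gives index(S,m) = b_m(O).

It remains to check that dim E₁ is constant. Let S(f) = x and i > N. Change the constant term of g_i slightly and compensate in c₁, so that the solution is still x. This changes the first row of ∂_fΦ by a nonzero multiple of L_i(x). Hence E₁(x) has basis L₁(x), …, L_{n₁}(x). ∎

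For N = 1 this says that the differences a_m − a_{m−1}, with a₀ = 0, are nonnegative and nonincreasing. Thus 3, 3, 4, 5, 6, … is the index sequence of a smooth scalar problem but of no analytic one.

## 5. GROWTH OF THE MAXIMAL ORDER

**Theorem 5.1**

Let S be a smooth problem of dimension N with finite index. For large m, index(S,m) is a polynomial in m of degree d ≤ N.

(i) If d = 0, then p(n,S) = ∞ for all large n.

(ii) If d ≥ 1, the leading coefficient is μ/d! for a positive integer μ, and

$$p(n,S)=\left(\frac{d!\,n}{\mu}\right)^{1/d}+O(1).$$

Moreover, p(n,S) ≤ n−N+1 for n ≥ N.

Every pair with 1 ≤ d ≤ N and μ ≥ 1 occurs for an analytic problem. The bound n−N+1 is attained.

**Proof**

Let u = (i,β) be the eventual value of u_m(a_m), where a_m = index(S,m). It is not among the first N pairs. For large m, a_m is the number of predecessors of u in D_m. Sorting them by the first coordinate in which they differ from u gives

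$$a_m=(N-i)_+ +(i-1)\binom{m+N-1}{N}+\sum_{j=1}^N\sum_{c=0}^{\beta_j-1}\binom{m-1-\beta_1-\dots-\beta_{j-1}-c+N-j}{N-j}.$$

If i ≥ 2, then d = N and μ = i−1. If i = 1 and β_j is the first nonzero coordinate of β, then d = N−j, and μ = β_j when d ≥ 1. The values of p(n,S) follow from (3.1). Applying Theorem 4.2 to the staircases {w : w ≺ u} realizes every pair (d,μ).

If d ≥ 1, then u comes after the first N pairs and after every pair (1,(0, …, 0,k)). Since u_m(a_m) ⪰ u, we get a_m ≥ N+m−1 for all m. These pairs themselves form a staircase, for which equality holds. ∎

We call d the *degree of the problem*.

**Example 5.1**

Nonlinear equations have d = μ = N, and linear equations have d = 0.

For an intermediate case, let 𝔉₁ be the bounded harmonic functions on the unit ball of ℝ³. For f near x₁² + x₂² − 2x₃², let S(f) be the critical point near zero. The components of h ↦ ∇h(x) form a frame. So dim E_m(x) is the dimension of the harmonic polynomials of degree at most m, modulo constants. This gives index(S,m) = m(m+2) and p(n,S) = ⌊√(n+1)⌋ − 1. ∎

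**Example 5.2 (A moment problem)**

Put P_x(s) = x₁s + ⋯ + x_N s^N. For f in a small ball about 1 in C[0,1], let S(f) be the solution x near zero of

$$\int_0^1 s^i\exp(P_x(s))f(s)\,ds=\frac1{i+1},\qquad i=1,\dots,N.$$

The Jacobian in x is a positive definite Gram matrix, so S is analytic. The left sides, as functionals of f, form a frame. By (3.3), E_m(x) consists of the functionals

$$h\mapsto\int_0^1 A(s)\,s\exp(P_x(s))h(s)\,ds,\qquad A\text{ a polynomial},\ \deg A<mN. \tag{5.1}$$

Thus S is an analytic problem with index(S,m) = mN. Its degree is one for every N. ∎

# CHAPTER III. MEMORY AND COMMENTS

## 6. WHEN DOES MEMORY RAISE THE ORDER?

Suppose the mth basic information is known at a new point x₀ and at r old points. We measure order as in Definition 9.5 of Part B. As in Definition 2.2, the perturbations need only be bounded.

**Definition 6.1**

Call nonnegative exponents (q₀, …, q_r) with sum at least one *admissible* if for every f, with α = S(f), there are positive C, δ, Γ such that

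$$|S(f+h)-S(f)|\le C\prod_{i=0}^r|x_i-\alpha|^{q_i}.$$

This is required for all distinct points with |x₀−α| ≤ ⋯ ≤ |x_r−α| ≤ Γ and all h ⊥ E_m(x₀) + ⋯ + E_m(x_r) with ‖h‖ ≤ δ.

The *order with memory* p_r(m,S) is the supremum, over admissible exponents, of the positive root of t^{r+1} = q₀t^r + ⋯ + q_r. ∎

By Theorem 3.1, p_r(m,S) ≥ m.

**Lemma 6.1**

Let L be a frame near α = S(f). For small h,

$$|S(f+h)-S(f)-S'(f)h|\le C\|h\|\,|L(\alpha)h|. \tag{6.1}$$

If also x₀ is near α and h ⊥ E_m(x₀), then

$$|S(f+h)-S(f)|\le C|x_0-\alpha|^m\Big(\max_{|\gamma|=m}|\partial^\gamma L(x_0)h|+|x_0-\alpha|\Big). \tag{6.2}$$

**Proof**

Using a fixed complement of ker L(α), write h = h′ + h″ with h′ ⊥ E₁(α) and ‖h″‖ ≤ C|L(α)h|. Then S(f+h′) = α by Lemma 2.1, and S′(f)h′ = 0. The expression in (6.1) is therefore

$$\int_0^1\big(S'(f+h'+th'')-S'(f)\big)h''\,dt,$$

which proves (6.1). In particular, |S(f+h)−S(f)| ≤ C|L(α)h|. Taylor expansion of L(α)h about x₀ gives (6.2). ∎

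**Theorem 6.1**

If S is an analytic problem of degree d ≥ 2, then p_r(m,S) = m for all m and r.

**Proof**

We place the points on a line and find the limit of the information as they merge. Fix a unit vector v and an analytic frame L_j = S′_{i_j}∘σ_j. Put

$$F_J(x)=\operatorname{span}\{\partial_v^l\partial^\beta L_j(x): l\le J,\ |\beta|<m,\ 1\le j\le n\}.$$

*Step 1. The limit of the information.* Consider the finite family

$$\partial^\beta L_j(x+itv),\qquad |\beta|<m,\quad 0\le i\le r, \tag{6.3}$$

for x in a ball B and |t| < t₀. Let s be its maximal rank. Choose members G₁, …, G_s and elements k₁, …, k_s of 𝔉₁ such that Δ = det(G_a(x,t)k_b) is not identically zero. Let t^ν be the highest power of t dividing Δ.

Suppose the G_a(x,0) are dependent for every x ∈ B. On a smaller ball, one of them satisfies G_a(x,0) = ∑_{b≠a}c_b(x)G_b(x,0) with analytic c_b. Replace G_a by

$$t^{-1}\Big(G_a-\sum_{b\ne a}c_bG_b\Big).$$

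The new functional is analytic. The span is unchanged for t ≠ 0, and Δ is divided by t. So the process stops after at most ν replacements. After shrinking B and t₀, the G_a are independent everywhere.

For t ≠ 0 their span contains the family (6.3), because s is maximal. By continuity this also holds at t = 0. By induction, after J replacements the coefficient of t^l in each G_a lies in F_{l+J}(x). Hence G_a(x,0) ∈ F_ν(x).

*Step 2. Some α ∈ B has E_{m+1}(α) ⊄ F_ν(α).* Suppose not, and pass to a ball on which dim F_ν is constant. There each ∂^γL_j with |γ| ≤ m is a combination of the generators of F_ν with analytic coefficients.

Apply ∂_v^l to these identities. It follows that any first partial derivative of a generator of F_J is such a combination of the generators of F_{J+ν}. By induction, E_{m+k}(x) ⊂ F_{kν}(x). The latter space has dimension O(k). At a generic point of the ball, Theorem 4.2 now gives d ≤ 1, a contradiction.

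*Step 3. The perturbation.* Choose h₀ that is annihilated by every G_a(α,0) but not by all of E_{m+1}(α). By Step 1, h₀ ⊥ E_m(α). So ∂_w^mL_j(α)h₀ ≠ 0 for some j and some w ∈ ℝ^N. Replacing w by −w if necessary, assume w·v ≥ 0.

For small t > 0 put x_i = α + t(w+iv). The distances |x_i−α| increase with i and are positive multiples of t. Since the G_a are independent, there are elements h_t → h₀ with G_a(α+tw,t)h_t = 0 for all a. Then h_t ⊥ E_m(x_i) for all i. Taylor expansion about x₀ gives

$$L_j(\alpha)h_t=\frac{(-t)^m}{m!}\big(\partial_w^mL_j(\alpha)h_0+o(1)\big),\qquad |L(\alpha)h_t|=O(t^m).$$

Take f = σ_j(α), so that L_j(α) is a component of S′(f). By (6.1), for every sufficiently small ε > 0 there is c > 0 such that

$$|S(f+\varepsilon h_t)-S(f)|\ge c\,t^m$$

for all small t. Admissible exponents therefore have sum at most m. The root in Definition 6.1 is at most this sum. ∎

**Theorem 6.2**

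Let S be a smooth problem with finite index and degree d ≤ 1, and let α be generic. There is a finite union Z of proper subspaces of ℝ^N with the following property. For every compact set 𝒞 of unit vectors disjoint from Z, all sufficiently large m, and every f with S(f) = α,

$$|S(f+h)-S(f)|\le C|x_0-\alpha|^m|x_1-\alpha|.$$

Here h ⊥ E_m(x₀) + E_m(x₁) is small, |x₀−α| ≤ |x₁−α| are small, and x₁−x₀ has its direction in 𝒞.

**Proof**

Let M be the module of Lemma 3.2 at α. Identify v ∈ ℝ^N with ∑v_lξ_l. Since dim E_m(α) = O(m), the Hilbert polynomial of M is constant.

Let Z be the union of the degree-one parts of the associated primes of M other than (ξ₁, …, ξ_N). For v ∉ Z, the kernel of multiplication by v has finite length. Hence v: M_{m−1} → M_m is injective for large m, and therefore onto. The sets {v : vM_{m−1} = M_m} are open and increase with m. By compactness they contain 𝒞 for all large m. Fix such an m.

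Let Λ be the list of the ∂^βL_j with |β| < m, and write x₁ − x₀ = τv with v ∈ 𝒞. From Λ(x₀)h = Λ(x₁)h = 0 we get ∂_vΛ(x₀)h = O(τ). So Λ(α)h and ∂_vΛ(α)h are both O(|x₁−α|).

The functionals Λ(α) and ∂_vΛ(α) span E_{m+1}(α). By compactness, each ∂^γL_j(α) with |γ| = m is a combination of them with coefficients bounded for v ∈ 𝒞. Thus ∂^γL(α)h = O(|x₁−α|), and the same holds at x₀. Now apply (6.2). ∎

The next theorem needs no restriction on directions.

**Theorem 6.3**

For the moment problem of Example 5.2, every N ≥ 1 and every m ≥ 2,

$$p_1(m,S)\ge\frac{m+\sqrt{m^2+4/N}}{2}>m.$$

**Proof**

Put D = mN. We first prove a claim. Let Q be a nonconstant polynomial of degree at most N. Send each polynomial A of degree less than D to the coefficients of z^D, …, z^{D+N−1} in A exp(Q). The claim is that this linear map is onto ℝ^N.

Write exp(Q) = ∑c_kz^k. If the map is not onto, there are ρ₀, …, ρ_{N−1}, not all zero, with

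$$\sum_j\rho_jc_{D+j-i}=0,\qquad 0\le i<D.$$

For R(z) = ∑ρ_jz^{N−1−j} this says

$$R\exp(Q)=T+O(z^{D+N}),\qquad \deg T<N.$$

Here T ≠ 0, since R vanishes at zero to order less than N. Forming (R exp Q)′T − (R exp Q)T′ gives

$$Q'RT+R'T-RT'=O(z^{D+N-1}).$$

The left side is a nonzero polynomial, because its first term has higher degree than the other two. Its degree is at most 3N−3, while D+N−1 ≥ 3N−1. This contradiction proves the claim.

Now let y = x₁−x₀ with 0 < |y| ≤ 1, and put λ = max_j|y_j|^{1/j}. Then λ ≤ |y|^{1/N}. We have P_y(s) = Q(λs), where Q(0) = 0 and the largest coefficient of Q has modulus one. These polynomials Q form a compact set.

By the claim and compactness, for each 0 ≤ j < N there are polynomials A and A₁ of degree less than D, with uniformly bounded coefficients, such that

$$A(z)\exp(Q(z))-A_1(z)=z^{D+j}+O(z^{D+N}) \tag{6.4}$$

uniformly in Q and |z| ≤ 1.

Let h ⊥ E_m(x₀) + E_m(x₁) be small. Put z = λs in (6.4) and integrate against s exp(P_{x₀}(s))h(s). By (5.1) the left side contributes zero. Dividing by λ^{D+j} gives

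$$\int_0^1s^{D+j}\,s\exp(P_{x_0}(s))h(s)\,ds=O(\lambda),\qquad 0\le j<N.$$

Hence ∂^γL(x₀)h = O(λ) for |γ| = m. Since |y| ≤ 2|x₁−α|, (6.2) shows that the exponents (m, 1/N) are admissible. ∎

**Example 6.1**

The restriction on directions in Theorem 6.2 cannot be dropped in general. Take N ≥ 2 uncoupled scalar equations with simple zeros, one for each coordinate. Again index(S,m) = mN.

Put x_i = α + t(e₁+ie₂), and perturb only the first equation, by ε(s−α₁−t)^m. The information does not detect this perturbation. By (6.1) the solution moves by an amount of exact order t^m. So p_r(m,S) = m for every r.

Thus two problems of degree one can have the same indices and different orders with memory. ∎

## 7. OPEN PROBLEMS

1. Which analytic problems of degree one have p_r(m,S) > m? Theorem 6.3 and Example 6.1 show that the answer needs more than the index sequence.

2. What is the exact order with memory for the moment problem? We have proved only a lower bound.

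3. Does Theorem 6.1 hold for all smooth problems with finite index and d ≥ 2?

## APPENDIX A

We compare Definition 2.2 with Definition 7.1 of Part B. The radius δ(f) in (5.2) of Part B is taken to be locally bounded away from zero, as the distance to the boundary of 𝔉₀ is.

**Lemma A.1**

Let S be a smooth problem with finite index. Suppose S ∈ Lip(m−1) in the sense of Definition 7.2 of Part B. Then the two definitions of index(S,m) agree.

**Proof**

Let a = max_x dim E_m(x), and let a* be the index of Part B.

Choose subspaces A(x) of codimension a that are annihilated by E_m(x). Let h(x) ∈ A(x) be continuous at α = S(f), with ‖h(α)‖ < δ(f). The Taylor expansions in Theorem 3.1(i), now taken near f and f+h(α), give S(f+h(x)) − S(f) = O(|x−α|^m). Hence a* ≤ a.

Conversely, Theorem 7.2 of Part B supplies an operator of class Lip(m−1) with a* functionals and order at least m in its sense. By Lemma 4.4 there, every h₀ in the kernel at x₀ is the value of a C^{m−1} function h(x) lying in the kernel at each nearby x.

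For a section σ and small t, put U(α,x) = S(σ(α)+th(x)) − α. Its x-derivatives of order less than m vanish on the diagonal near x₀. Passing to the variables (α, x−α), we see that all its derivatives of order less than m vanish there. Take the α-derivatives at fixed x = x₀ and differentiate at t = 0. By Lemma 2.2, h₀ ⊥ E_m(x₀). Hence a* ≥ a. ∎

## GLOSSARY

| Symbol | Meaning | Reference |
|---|---|---|
| index(S,m), p(n,S) | mth index, maximal order | Def. 2.2 |
| E_m(x) | span of the mth basic information | Def. 2.3 |
| L, M | frame, graded module | Section 3 |
| ≺, D_m, u_m(a) | order on pairs, list of pairs, first omitted pair | Section 4 |
| b_m(O) | count of a staircase | Def. 4.1 |
| d | degree of the problem | Section 5 |
| p_r(m,S) | order with memory | Def. 6.1 |
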